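\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{A Complexity--Threshold Law for Chirp and Polynomial-Phase
Estimation: Fixed-Schedule Efficiency and a Matching Converse for
Low-Degree Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chirp estimator attains the Cram\'er--Rao bound (CRB) only if its
coarse search finds the right resolution cell, and a dechirp--FFT bank
spends at least one filter on every cell. We determine how much
searching a given SNR requires, for polynomial phases of every fixed
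order $d\ge2$ in white Gaussian noise. The prior is a box with a limited
frequency sweep whose widths, counted in cells, do not increase with the
order. For $N=2^n$ samples, integrated SNR $\Gamma$, and $M_j$ cells
spanned by the first $j$ coefficients, put
$T_*=\max_{2\le j\le d}M_j\,\Gamma^{-\max\{2j,\,j(j+1)/2\}}$.
When $C\log N\le\Gamma\le N^{O(1)}$, a fixed-schedule estimator attains
the CRB asymptotically and uniformly over the prior with $N+T_*$
operations, up to logarithmic factors. The main result is a converse. It
applies to every search that compares polynomial statistics of degree at
most four, uses polylogarithmically many adaptive rounds, and resolves
its statistics to within a polylogarithmic factor of their noise level.
Such a search needs $T_*$ comparisons, up to logarithmic factors, even
to discard seven eighths of the prior. The class includes matched-filter
banks, bilinear time--frequency searches, semi-coherent sums, and
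pruning with any number of survivors. For the widest priors allowed, the
best per-sample SNR threshold of this class at near-linear cost is
$N^{-3/4+o(1)}$ for chirps and $N^{-2/3+o(1)}$ for every higher order.
The converse rests on Christ's convolution inequality for the moment
curve.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{olynomial} phases describe the Doppler history of a
maneuvering target, a satellite burst, or a pulsar. The joint CRB of
their coefficients is classical \cite{PelegPorat}, and maximum
likelihood attains it above a threshold SNR \cite{Rife,Abatzoglou}.
Practical estimators first locate a resolution cell and then refine
within it. Wei \emph{et al.} \cite{Wei} recently gave such an estimator
for chirps, with a fixed schedule, an accuracy that is uniform over the
cell, and a calibrated model of its threshold. Nearly all of its cost
lies in the coarse stage, a dechirp--FFT bank whose size is proportional
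to the width of the chirp-rate prior. This raises the question of how
large the coarse stage has to be for a prescribed threshold.

Cheaper coarse stages usually apply a nonlinearity to the data. Examples
are the discrete polynomial-phase transform (DPT)
\cite{PelegFriedlander} and the cubic phase function \cite{OShea}. They
pay in threshold: a lag product turns a small per-sample SNR $\rho$ into
about $\rho^2$, so one such product needs $\rho$ of order $N^{-1/2}$.
The Wigner--Hough \cite{Barbarossa} and Radon--ambiguity \cite{Wang}
transforms combine many products at a higher cost.
Quasi-maximum-likelihood (QML) estimation \cite{QML} fits a curve to the
peaks of a spectrogram.

The same tradeoff is central in astronomy. Semi-coherent (StackSlide)
searches add the powers of short coherent segments, and their parameters
were optimized in \cite{Brady,Cutler,Prix}. Prix and Shaltev \cite{Prix}
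found one regime in which all the data should be used and another in
which part should be dropped. They also pointed out that the best method
for a search stage is unknown. Meinshausen, Bickel, and Rice \cite{MBR}
optimized the traversal of a given tree of statistics. Kumar and Zackay
\cite{KZ} prune a coherent search as its window grows, and estimate that
the cost is set by the window at which the SNR is near one. Each of
these works optimizes within a chosen family of statistics. We know of
no matching lower bound that leaves the statistics free.

Statistical-query theory \cite{Feldman,Brennan} suggests a route to such
a bound: control the average correlation of the signals over an
\emph{arbitrary} set of parameters. The difficulty is that polynomial
phases are far from orthogonal. Two of them are correlated whenever
their instantaneous frequencies cross, and more strongly when these are
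tangent. The starting point of this paper is that the strongly tangent
pairs differ by a point near a cone over the moment curve. They can
therefore be counted with the convolution inequality of Christ
\cite{Christ}.

Under the assumptions of Section~\ref{ssec:signal}, we obtain three
results.
\begin{enumerate}
\item An estimator with a fixed operation count that attains the CRB
uniformly over the prior once $\Gamma\ge C\log N$. Its cost is
$N+T_*(\Gamma)$ up to logarithmic factors, with $T_*$ given by
\eqref{eq:law} (Theorem~\ref{thm:upper}). Its components are known; the
contribution is the guarantee.
\item A lower bound of $T_*(\Gamma)$, up to logarithmic factors, for
searches of degree at most four with polylogarithmic depth and inverse
precision (Theorem~\ref{thm:lower}). This is the main result. Within
that class it answers the question in \cite{Prix} for polynomial phases
of every order, at the level of exponents.
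\item A sharp lower bound, in exact arithmetic, for a single bank of
arbitrary linear filters (Proposition~\ref{prop:linear}). For chirps
such a bank can save a factor $\Gamma^3$ over exhaustive search, whereas
quadratic statistics save $\Gamma^4$.
\end{enumerate}

Section~\ref{sec:model} defines the signals and the searches,
Section~\ref{sec:estimator} describes the estimator, and
Section~\ref{sec:theory} states the results. Section~\ref{sec:examples}
evaluates the law, and the appendices contain the proofs.

\section{Signal Model and Search Model}\label{sec:model}

\subsection{Signal Model}\label{ssec:signal}

Write $e(y)=\exp(2\pi\mathrm{i}y)$ and $t_n=n/N$, where $N$ is a large
power of two. The data are
\begin{equation}
x[n]=s_\theta[n]+w[n],\qquad
s_\theta[n]=A\,e\bigl(\phi+P_\theta(t_n)\bigr),\qquad
P_\theta(t)=\sum_{k=1}^d\theta_kt^k ,
\end{equation}
for $0\le n<N$. The noise is circular, white, and Gaussian with unit
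variance. The per-sample SNR is $\rho=A^2$ and the integrated SNR is
$\Gamma=N\rho$. One unit of $\theta_k$ is one resolution cell. For a
chirp with frequency $\nu$ and rate $\mu$, $\theta_1=N\nu$ and
$\theta_2=N^2\mu/2$.

The frequency ranges over the whole band and the other coefficients over
a box:
\begin{equation}\label{eq:prior}
\Theta=(\R/N\Z)\times\prod_{k=2}^d[-R_k,R_k],\qquad
N=R_1\ge R_2\ge\dots\ge R_d\ge1,\qquad
\sum_{k=2}^dkR_k\le\frac N{16}.
\end{equation}
The last condition limits the sweep to a sixteenth of the sampling rate.
Differences of $\theta_1$ are always reduced to $[-N/2,N/2]$, so
\begin{equation}\label{eq:noalias}
\max_{[0,1]}|P'_{\theta-\theta'}|\le 5N/8
\qquad(\theta,\theta'\in\Theta).
\end{equation}
Put $M_j=R_1\cdots R_j$, $\kappa_j=j(j+1)/2$, and
\begin{equation}\label{eq:law}
T_*(\Gamma)=\max_{2\le j\le d}\frac{M_j}{\Gamma^{c_j}},\qquad
c_j=\max\{2j,\kappa_j\}=4,6,10,15,\dots
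\end{equation}

Let $\bm u_n$ be the vector $(t_n,\dots,t_n^d)$ minus its mean over $n$,
and let $\bm\Sigma=N^{-1}\sum_n\bm u_n\bm u_n^{\mathsf T}$, which tends
to a positive definite limit. The CRB of $\theta$ with $A$ and $\phi$
unknown is $\mathrm{CRB}=\bm\Sigma^{-1}/(8\pi^2\Gamma)$.

Throughout, $d\ge2$, a constant $B\ge2d$, and the degree $r$ introduced
below are fixed. The constants $c,C>0$ and those in $O(\cdot)$ depend
only on these, and $|E|$ is the Lebesgue measure of a set $E$.

\subsection{Coherence Length}

For a real polynomial $p$ of degree at most $d$, define
\begin{equation}\label{eq:delta}
\delta(p)=\max\bigl\{y\in(0,1]:\ \text{some }t\in[0,1]\text{ has }
|p^{(k)}(t)|/k!\le y^{-k}\text{ for all }k\ge1\bigr\}.
\end{equation}
Up to constants, this is the longest time for which $p$ stays within one
cycle. The following bound is a discrete form of an estimate of
Arkhipov, Chubarikov, and Karatsuba \cite[Ch.~1]{ACK}.

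\begin{lemma}[Correlation]\label{lem:corr}
Let $L\ge1$ be an integer with $\max_{[0,1]}|p'|\le3L/4$, and put
$\chi_L(p)=L^{-1}\sum_{n=0}^{L-1}e(p(n/L))$. Then
$\chi_L(p)=\int_0^1e(p)\,dt+O(1/L)$ and $|\chi_L(p)|\le C\delta(p)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:corr}.\end{IEEEproof}

\subsection{Searches and Their Cost}

A \emph{statistic of degree $r$} is a function $g(q(x))$. Here $q$ is a
complex polynomial of degree at most $r$ in the real and imaginary parts
of the data, scaled so that $\operatorname{var}q(w)\le1$, and
$g:\mathbb C\to\R$ is 1-Lipschitz. Examples are $|q|$,
$\operatorname{Re}q$, and constants.

\begin{definition}[Search]\label{def:search}
A search of degree $r$, depth $K\ge1$, and precision $\tau\in(0,1]$ is a
rooted tree of test nodes and leaves, with at most $K$ test nodes on
each path from the root. A test node $v$ holds a bank of $b_v\le N^B$
statistics of degree $r$. It has at most $N^B$ children, each attached
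to one of these statistics. A leaf $v$ holds a measurable set
$\mathcal A_v\subseteq\Theta$.

The root is visited first. At a visited test node, independent errors
with density $e^{-|y|/\tau}/(2\tau)$ are added to the statistics, and
all children attached to the largest result are visited. The output
$\mathcal A$ is the union of the sets held by the visited leaves. If
$\pi_v$ is the probability of visiting $v$ when $x=w$, the \emph{cost}
and the \emph{retained fraction} are
\begin{equation}
T=\sum_{v\text{ test}}\pi_vb_v,\qquad
V=\sum_{v\text{ leaf}}\pi_v\,|\mathcal A_v|/|\Theta| .
\end{equation}
\end{definition}

The added errors model finite precision, measured relative to the noise
level of the statistics. The cost counts comparisons only, so computing
the statistics is free. For a fixed schedule, $T$ is simply the number
of statistics compared.

A threshold test is a bank containing one statistic and a constant.
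Pruning corresponds to attaching many children to a passed test. The
coarse stage of \cite{Wei} has $r=K=1$. The DPT for chirps, the cubic
phase function, the Wigner--Hough transform, and StackSlide use
statistics of degree two. The third-order DPT and the integrated squared
ambiguity function use statistics of degree four.

\section{Proposed Estimator}\label{sec:estimator}

The estimator is designed for an SNR $\Gamma_0\ge C_0\log N$. It uses a
small constant $\varepsilon$ and a large constant $C_0$, both fixed in
Appendix~\ref{app:upper}. Write $\lfloor y\rfloor_2$ for the largest
integer power of two not exceeding $y$, and set
\begin{equation}\label{eq:design}
G=\Bigl\lfloor\min\Bigl\{\frac{\Gamma_0}{C_0\log N},N^{1/3}\Bigr\}
\Bigr\rfloor_2,\qquad
W=\Bigl\lfloor\min\Bigl\{1,\max\Bigl\{\frac1G,\frac{G^2}{R_3}\Bigr\}
\Bigr\}\Bigr\rfloor_2,\qquad h=\frac1{WG^2},
\end{equation}
with $W=1$ when $d=2$. The window $[0,W)$ is cut into $m=W/h$ segments
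$I$, each with $L=Nh\ge N^{1/3}$ samples. For a trial phase $P$ and a
parameter difference $\xi$, put
\begin{equation}
X_I(P)=L^{-1/2}\sum_{t_n\in I}x[n]\,e(-P(t_n)),\qquad
\|\xi\|_{W,h}=\max_k hW^{k-1}|\xi_k| .
\end{equation}

\begin{algorithm}[t]
\caption{Fixed-schedule estimation of $\theta$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $G,W,h$ by \eqref{eq:design}.
\STATE \emph{Coarse stage:} fill the tables \eqref{eq:tree}, and let
$\vartheta$ maximize $S_{[0,W)}$.
\WHILE{$h<1$}
\STATE \emph{Doubling round:} $h\leftarrow2h$;\quad
$W\leftarrow\max\{W,h\}$.
\STATE Replace $\vartheta$ by the maximizer of
$\sum_I|X_I(P_{\vartheta'})|^2$ over $\vartheta'\in\mathcal G_{[0,W)}$
with $\|\vartheta'-\vartheta\|_{W,h}\le1$. Segments and grid use the
current $W$ and $h$.
\ENDWHILE
\STATE \emph{Fine stage:} apply \eqref{eq:fine}
$Q=\lceil B\log_2N\rceil+1$ times.
\STATE Return $\hat\theta=\vartheta$, with
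$\vartheta_2,\dots,\vartheta_d$ clipped to $[-N,N]$.
\end{algorithmic}
\end{algorithm}

\subsection{Coarse Estimation Stage: Tree of Semi-Coherent Sums}

The coarse statistic is a StackSlide sum \cite{Brady}. It is evaluated
by a tree recursion of the kind introduced by Taylor \cite{Taylor} and
applied to polynomial phases in \cite{KZ}. Let
\[
\varepsilon_0=\Bigl\lfloor\frac{\varepsilon}{\kappa_d\log_2N}
\Bigr\rfloor_2,\qquad
\bar R_k(t)=\sum_{l=k}^d\binom lkR_lt^{l-k}\le2^{d+1}R_k
\quad(0\le t\le1).
\]
Consider a dyadic interval $J\subseteq[0,W)$ with left end $t_J$ and
length $|J|\ge h$. Its grid $\mathcal G_J$ consists of the phases
$\sum_{k=1}^da_k(t-t_J)^k$ in which $a_k$ is a multiple of
$\varepsilon_0/(h|J|^{k-1})$, $a_1$ is taken modulo $N$, and
$|a_k|\le\bar R_k(t_J)$ for $k\ge2$. We identify $\mathcal G_{[0,W)}$
with a subset of $\Theta$.

For a half $J'$ of $J$, the map $\Pi_{J'}$ re-expands a phase about
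$t_{J'}$, drops the constant term, and rounds the coefficients toward
zero to the spacings of $\mathcal G_{J'}$. Re-expansion and rounding
preserve the bounds $\bar R_k$, so $\Pi_{J'}$ maps $\mathcal G_J$ into
$\mathcal G_{J'}$. The tables are
\begin{equation}\label{eq:tree}
S_I(P)=|X_I(P)|^2\ \text{ for a segment }I,\qquad
S_J(P)=S_{J'}(\Pi_{J'}P)+S_{J''}(\Pi_{J''}P)\ \text{ for }J=J'\cup J''.
\end{equation}
The segment tables come from dechirping and zero-padded FFTs of length
$L/\varepsilon_0$. Each rounding changes $hP'$ by at most
$\kappa_d\varepsilon_0$ on the half concerned, and there are at most
$\log_2N$ levels. Hence $S_{[0,W)}(P_\vartheta)=\sum_I|X_I(P^I)|^2$ for
phases $P^I$ that do not depend on the data and satisfy
\begin{equation}\label{eq:drift}
h\max_I|(P^I-P_\vartheta)'|\le\varepsilon .
\end{equation}

\subsection{Doubling Rounds and Fine Estimation Stage}

Each doubling round doubles the segment length and searches a
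neighborhood of the current estimate. The last round is coherent over
the whole record. The fine stage is the scoring iteration
\begin{equation}\label{eq:fine}
\vartheta\leftarrow\vartheta+\frac1{2\pi}\bm\Sigma^{-1}
\operatorname{Im}\frac{\sum_n\bm u_ny_n}{\sum_ny_n},\qquad
y_n=x[n]\,e(-P_\vartheta(t_n)).
\end{equation}
Centering $\bm u_n$ removes the unknown phase from the linearized
update.

\subsection{Computational Complexity}\label{ssec:cost}

We count arithmetic operations, comparisons, roundings, table accesses,
and evaluations of $e(\cdot)$. The tables of all intervals of length $y$
have $O(Z(y)\log^dN)$ entries in total, where
\[
Z(y)=\frac Wy\,Nh\prod_{k=2}^d\max\{1,R_khy^{k-1}\}.
\]
If $R_2hy\le1$, every factor of the product is one and $Z(y)\le N$.
Otherwise the factor $k=2$ cancels $1/y$, and $Z(y)\le Z(W)$. The
numbers $f_k=R_khW^{k-1}=R_kW^{k-2}/G^2$ do not increase with $k$, so
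\begin{equation}\label{eq:Z}
Z(W)=\max_{1\le j\le d}f_1\cdots f_j
=\max_{1\le j\le d}M_jG^{-2j}W^{\kappa_j-2j}.
\end{equation}
Rounding $W$ to a power of two changes this by a constant factor, which
we ignore. There are three cases.
\begin{itemize}
\item If $d=2$ or $R_3\le G^2$, then $W=1$ and $f_k\le1$ for $k\ge3$.
Thus $Z(W)\le N+M_2G^{-4}$.
\item If $G^2<R_3<G^3$, then $f_3=1$ and $Z(W)=M_3G^{-6}$.
\item If $R_3\ge G^3$, then $W=1/G$ and $f_3\ge1$. Thus
$Z(W)=\max_{j\ge3}M_jG^{-\kappa_j}$.
\end{itemize}
In every case $Z(W)=O(N+T_*(G))$.

There are at most $\log_2N$ doubling rounds. Each evaluates
$O(\log^dN)$ candidates at $O(N)$ operations apiece, and the candidate
lists can be padded to a fixed length. The fine stage costs
$O(N\log N)$. The total is therefore $O((N+T_*(G))\log^{d+1}N)$.

If the minimum defining $G$ is $N^{1/3}$, then $T_*(G)=O(N)$, because
$M_j\le N^j$ and $j-c_j/3\le1$. Otherwise
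$T_*(G)=O(T_*(\Gamma_0)\log^{c_d}N)$. The operation count is thus
\begin{equation}\label{eq:cost}
O\bigl((N+T_*(\Gamma_0))\,(\log N)^{c_d+d+1}\bigr).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Uniform CRB Efficiency}

\begin{theorem}[Achievability]\label{thm:upper}
There are constants $\varepsilon$ and $C_0$ with the following property.
For every prior \eqref{eq:prior} and
$C_0\log N\le\Gamma_0\le\Gamma\le N^B$, Algorithm~\ref{alg} has the
data-independent operation count \eqref{eq:cost} and satisfies
\begin{equation}
\frac{\E(\hat\theta_k-\theta_k)^2}{\mathrm{CRB}_{kk}}
=1+O\bigl((\log N)^{-1/2}\bigr),\qquad k=1,\dots,d,
\end{equation}
uniformly in $\theta\in\Theta$, $\phi$, and $\Gamma$. Its coarse stage
and doubling rounds form a search of degree two and depth at most
$1+\log_2N$. The conclusion also holds when they are run at any
precision $\tau\le1$.
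\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{Converse for Low-Degree Searches}

The converse bounds the number of cells to which one statistic can
respond. Its geometric content is the following estimate, which holds
for sets of any shape.

\begin{lemma}[Coherent pairs]\label{lem:pairs}
Let $2\le j\le d$ and $E\subset\R^j$ with $0<|E|<\infty$. Draw
$\theta,\theta'$ independently and uniformly from $E$, and put
$\delta=\delta(P_{\theta-\theta'})$. For $0<y\le1$,
\begin{align}
\Pr\{\delta\ge y\}&\le Cy^{-\kappa_j-1}|E|^{-1},\label{eq:pairs-a}\\
\Pr\{\delta\ge y\}&\le C\bigl(y^{\kappa_j}|E|\bigr)^{-(1-\alpha)},
\qquad\alpha=\frac2{j(j-1)},\quad j\ge3.\label{eq:pairs-b}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pairs}.\end{IEEEproof}

Inequality \eqref{eq:pairs-a} is the volume bound used for Tarry's
problem in \cite{ACK}. It yields the exponent $\kappa_j+1$, which is the
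right one only for $j=2$. Inequality \eqref{eq:pairs-b} removes the
extra unit for all $j\ge3$. Accordingly, define
\begin{equation}
c_j(r)=\begin{cases}c_j,&r\le\max\{4,\kappa_j-2\},\\
\max\{r,\kappa_j+1\},&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Coverage of one statistic]\label{lem:cover}
Let $q$ be a complex polynomial of degree at most $r$ with
$\operatorname{var}q(w)\le1$, and put
$\Delta_q(\theta)^2=\E|q(w+s_\theta)-q(w)|^2$. For $0<\eta\le1$ and
$2\le j\le d$,
\begin{equation}
\frac{|\{\theta\in\Theta:\Delta_q(\theta)>\eta\}|}{|\Theta|}
\le\frac C{M_j}\Bigl(\frac{\Gamma\log N}{\eta^2}\Bigr)^{c_j(r)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cover}.\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:lower}
Let $\theta$ be uniform on a prior \eqref{eq:prior}, and let $\Gamma>0$
and $\phi$ be arbitrary and known. Every search of degree $r$, depth
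$K$, and precision $\tau$ satisfies
\begin{equation}\label{eq:converse}
\Pr\{\theta\in\mathcal A\}\le2V+\frac1N
+CT\min_{2\le j\le d}\frac{(\Lambda\Gamma)^{c_j(r)}}{M_j},
\qquad\Lambda=\frac{(K\log N)^{r+2}}{\tau^2}.
\end{equation}
In particular, if $r\le4$, $V\le1/8$, and
$\Pr\{\theta\in\mathcal A\}\ge1/2$, then $T\ge c\,T_*(\Lambda\Gamma)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Since $T_*(\Lambda\Gamma)\ge\Lambda^{-c_d}T_*(\Gamma)$, the two theorems
agree up to logarithmic factors and the cost $N$ of reading the data,
whenever $K/\tau$ is polylogarithmic.

Below this cost the estimator is in its no-information region. Suppose
that a search of degree at most four ends in a single leaf labeled by an
estimate $\hat\theta$, and that $T=o(T_*(\Lambda\Gamma))$. The choice
$\mathcal A_v=\{\theta:|\theta_k-\hat\theta_k|\le R_k/8\}$ has
$V\le1/4$. By \eqref{eq:converse}, the error in $\theta_k$ then exceeds
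$R_k/8$ with probability at least $1/2-o(1)$.

\begin{remark}[Scope of the converse]
Theorem~\ref{thm:lower} is not a lower bound for arbitrary algorithms.
It does not cover sums of thresholded outputs, and it weakens when
$K/\tau$ is a power of $N$, as in a QML fit to many spectrogram peaks.
Some limit on depth is unavoidable when only comparisons are charged,
because a deep search can read every sample by bisection. For fixed
$r>4$ the theorem still limits the saving over exhaustive search to a
fixed power of $\Lambda\Gamma$. We do not claim a matching algorithm
when $c_j(r)>c_j$.
\end{remark}

\subsection{Linear Banks in Exact Arithmetic}

For the architecture of \cite{Wei}, no precision assumption is needed,
and the chirp exponent drops from four to three.

\begin{proposition}[Linear banks]\label{prop:linear}
Let $\ell_1,\dots,\ell_T$, with $T\le N^B$, be nonzero complex-linear
functionals of $x$, no two of which have the same modulus everywhere.
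Let $\mathcal A_i\subseteq\Theta$ satisfy $|\mathcal A_i|\le V|\Theta|$,
and put $i^\star=\arg\max_i|\ell_i(x)|$. For $\theta$ uniform on a prior
\eqref{eq:prior},
\begin{equation}
\Pr\{\theta\in\mathcal A_{i^\star}\}\le2V+\frac1N
+CT\min_{2\le j\le d}\frac{(\Gamma\log^2N)^{\kappa_j}}{M_j}.
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:linear}.\end{IEEEproof}

These exponents are attained. The accuracy proof of
Theorem~\ref{thm:upper} applies to any dyadic $W\in[1/G,1]$. With
$W=h=1/G$ the coarse stage is a linear bank, and \eqref{eq:Z} becomes
$\max_jM_jG^{-\kappa_j}$.

\section{Numerical Examples}\label{sec:examples}

This section evaluates the exponents proved above. It reports no
simulations, and the constants have not been optimized for short
records.

For a chirp-rate prior of $K_\mu$ cells, $M_2$ is of order $NK_\mu$ and
the bank of \cite{Wei} costs $O(K_\mu N\log N)$. Algorithm~\ref{alg}
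costs $N(1+K_\mu/\Gamma^4)$ up to logarithmic factors. The width of the
prior therefore stops mattering at $\Gamma\approx K_\mu^{1/4}$. For a
linear bank this happens only at $\Gamma\approx K_\mu^{1/3}$.

Now let every $R_k$ be of order $N$, and let $\Gamma=N^\gamma$ with
$\gamma>0$. Then $N+T_*(\Gamma)$ is of order $N^\beta$, where
\begin{equation}\label{eq:beta}
\beta=\max\Bigl\{1,\ \max_{2\le j\le d}(j-c_j\gamma)\Bigr\}.
\end{equation}

\begin{table}[h]
\caption{Cost exponent $\beta$ when every $R_k$ is of order $N$.}
\centering
\begin{tabular}{lcccc}
\hline
 & $\gamma=1/10$ & $\gamma=1/6$ & $\gamma=1/4$ & $\gamma=1/3$\\
\hline
$d=2$, linear bank & $1.7$ & $1.5$ & $1.25$ & $1$\\
$d=2$ & $1.6$ & $4/3$ & $1$ & $1$\\
$d=3$ & $2.4$ & $2$ & $1.5$ & $1$\\
$d=4$ & $3$ & $7/3$ & $1.5$ & $1$\\
$d\ge9$ & $4.5$ & $2.5$ & $1.5$ & $1$\\
\hline
\end{tabular}
\end{table}

Three consequences follow for searches with $r\le4$ and
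$K/\tau=N^{o(1)}$.

First, near-linear cost is possible exactly when
$\gamma\ge\max_j(j-1)/c_j$. This maximum is $1/4$ for $d=2$ and $1/3$
for all $d\ge3$. The corresponding per-sample thresholds are
$N^{-3/4+o(1)}$ and $N^{-2/3+o(1)}$.

Second, $\beta\le\max\{1,1/(2\gamma)\}$ for every $d$, because
$c_j\ge j^2/2$. At a given $\gamma$, the cost exponent eventually stops
growing with the order, although the prior has about $N^d$ cells.

Third, $N^2/\Gamma^3\le\max\{N,N^3/\Gamma^6\}$, so for $d\ge3$ a linear
bank already attains \eqref{eq:beta}. That bank uses only about $1/\rho$
consecutive samples. On these priors, semi-coherent integration improves
the exponent for chirps and for no higher order.

\section{Conclusion}

The cost of acquiring a polynomial-phase signal on a prior
\eqref{eq:prior} follows the law \eqref{eq:law}. A fixed schedule meets
it and attains the CRB uniformly. No search of degree at most four, with
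polylogarithmic depth and inverse precision, improves on it by more than
logarithmic factors. A larger gain must come from statistics outside
this class, from much greater depth, or from much finer precision.
Whether such a gain exists is open, as are the exact logarithmic factors
and the law for aliased sweeps.

\appendices

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

If $f'$ is monotone and $|f'|\le3/4$ on an interval, the sum of
$e(f(n))$ over that interval differs from the integral of $e(f)$ by
$O(1)$ \cite[Lemma~4.8]{Titchmarsh}. Apply this to $f(z)=p(z/L)$ on the
$O(1)$ intervals where $f'$ is monotone. This gives the first claim.

The nonconstant coefficients of $p$ are $O(L)$, so $\delta(p)\ge c/L$.
It remains to bound the integral, and we may assume $\delta(p)<1$. Take
$y=\min\{1,2\delta(p)\}$. Every $t\in[0,1]$ has some $k$ with
$|p^{(k)}(t)|>k!\,y^{-k}$. Cut $[0,1]$ at the zeros of those polynomials
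among $p''$ and $p^{(k)}\pm k!\,y^{-k}$ that do not vanish identically.
On each of the $O(1)$ resulting open intervals, $p'$ is monotone and a
single $k$ works throughout. Van der Corput's lemma
\cite[Ch.~VIII, \S1]{Stein} bounds the integral over each by $Cy$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The operation count was proved in Section~\ref{ssec:cost}. We choose
$\varepsilon\le1/40$ small in terms of $d$, and then $C_0$ large.

\emph{Step 1: captured energy.} Fix a round with parameters $W,h$, a
grid point $\vartheta$, and phases $P^I$ satisfying \eqref{eq:drift}. In
a doubling round, $P^I=P_\vartheta$. Put $\xi=\theta-\vartheta$ and
\[
p_I(z)=(P_\xi+P_\vartheta-P^I)(t_I+hz),\qquad
F=\frac1m\sum_I|\chi_L(p_I)|^2 .
\]
We claim that, for a constant $C_1$ depending only on $d$,
\begin{equation}\label{eq:loc}
\|\xi\|_{W,h}\le\varepsilon_0\ \Longrightarrow\ F\ge1-\varepsilon,
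\qquad\qquad
F\ge1-3\varepsilon\ \Longrightarrow\ \|\xi\|_{W,h}\le C_1\sqrt\varepsilon.
\end{equation}
Under the first hypothesis $|p_I'|\le2\varepsilon$ on $[0,1]$. Hence
$|\chi_L(p_I)|^2\ge\cos^2(2\pi\varepsilon)\ge1-\varepsilon$.

Under the second, at least half of the segments have
$|\chi_L(p_I)|^2\ge1-6\varepsilon$. Let $p=p_I$ for one of them. By
\eqref{eq:noalias}, $|p'|\le5L/8+\varepsilon\le3L/4$.
Lemma~\ref{lem:corr} gives $\delta(p)\ge c$, and so
$\max_{[0,1]}|p'|\le C_2$ for a constant $C_2$ depending only on $d$.
Since $1-\cos2\pi z\ge8z^2$ for $|z|\le1/2$,
\[
6\varepsilon\ge1-|\chi_L(p)|^2
\ge\frac8{L^2}\sum_{|n-n'|\le L/(2C_2)}\bigl(p(n/L)-p(n'/L)\bigr)^2 .
\]
As $L\to\infty$, the right side converges to a positive definite
quadratic form on polynomials modulo constants. Because $L\ge N^{1/3}$,
it is at least $c\max|p'|^2$ for large $N$. Thus
$h|P_\xi'|\le C\sqrt\varepsilon$ on a subset of $[0,W]$ of measure at
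least $W/2$. The Remez inequality extends this bound to all of $[0,W]$
with a larger constant. Equivalence of norms on polynomials, after
rescaling $[0,W]$ to $[0,1]$, proves \eqref{eq:loc}.

\emph{Step 2: noise.} The grids of all rounds are deterministic and have
at most $N^B$ points each. The statistic at any grid point has the form
$S=\|a+z\|^2$, where $z$ is standard circular Gaussian in $\mathbb C^m$
and $\|a\|^2=W\Gamma F$. Gaussian and chi-square tail bounds and a union
bound show that, with probability at least $1-N^{-B-3}$, all these
statistics satisfy
\[
|S-m-W\Gamma F|\le C\bigl(\sqrt{m\log N}+\log N
+\sqrt{W\Gamma\log N}\bigr).
\]
The normalized statistic $S/\sqrt m$ has unit variance under noise.
Running at precision $\tau\le1$ therefore adds at most $C\sqrt m\log N$
to each $S$, again with probability at least $1-N^{-B-3}$. In every
round $1\le\sqrt m\le WG$, and $\Gamma\ge C_0G\log N$. The total
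deviation is thus at most $CW\Gamma/\sqrt{C_0}\le\varepsilon W\Gamma$.

\emph{Step 3: acquisition.} Work on this event. Rounding $\theta$ toward
zero gives a grid point $\theta^\circ$ with
$\|\theta-\theta^\circ\|_{W,h}\le\varepsilon_0$. Whenever $\theta^\circ$
is a candidate, the winner has $F\ge1-3\varepsilon$, so its error is at
most $C_1\sqrt\varepsilon$ by \eqref{eq:loc}. In the coarse stage every
grid point is a candidate. A doubling round multiplies the norm by at
most $2^d$. The new $\theta^\circ$ is therefore a candidate provided
$2^dC_1\sqrt\varepsilon+\varepsilon\le1$. By induction, the fine stage
starts with $\max_k|\xi_k|\le C_1\sqrt\varepsilon$.

\emph{Step 4: refinement.} Put $w'_n=w[n]e(-\phi-P_\theta(t_n))$. Up to
a factor independent of $n$, $y_n=e(\xi\cdot\bm u_n)(1+w'_n/A)$. Define
\[
\omega_0(\xi)=\frac1{NA}\sum_ne(\xi\cdot\bm u_n)w'_n,\qquad
\bm\omega=\frac{\nabla\omega_0}{2\pi\mathrm i},\qquad
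\zeta=\frac1{\sqrt\Gamma}\sum_{\bm a}\frac{(4\pi)^{|\bm a|}}{\bm a!}
\Bigl|\frac1{\sqrt N}\sum_n\bm u_n^{\bm a}w'_n\Bigr|,
\]
where $\bm a$ runs over all multi-indices. By Taylor expansion,
$\omega_0$ and its first two derivatives are $O(\zeta)$ for
$\max_k|\xi_k|\le1$. Each normalized inner sum is Gaussian with variance
at most one, so $\|\zeta\|_{L^p}\le C\sqrt{p/\Gamma}$ for $p\ge2$. In
particular $\zeta\le C/\sqrt{C_0}$ with probability at least
$1-N^{-B-3}$.

Since $\sum_n\bm u_n=0$, the ratio in \eqref{eq:fine} equals
\[
\frac{2\pi\mathrm i\bm\Sigma\xi+\bm\omega(0)+O(|\xi|^2+\zeta|\xi|)}
{1+O(|\xi|^2+\zeta)} .
\]
For small $|\xi|$ and $\zeta$, the next error is therefore
\begin{equation}\label{eq:step}
\xi^+=\xi^*+O\bigl((|\xi|+\zeta)^2\bigr),\qquad
\xi^*=-\frac1{2\pi}\bm\Sigma^{-1}\operatorname{Im}\bm\omega(0).
\end{equation}
The vector $\operatorname{Im}\bm\omega(0)$ is centered Gaussian with
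covariance $\bm\Sigma/(2\Gamma)$. Hence $\xi^*$ has covariance exactly
$\mathrm{CRB}$.

For small $\varepsilon$ and large $C_0$, \eqref{eq:step} gives
$|\xi^+|\le|\xi|/2+C\zeta$, and all iterates remain in its range of
validity. After $Q-1$ steps, $|\xi|\le C\zeta+N^{-B}$. The last step
leaves the error $\xi^*+O(\zeta^2+\Gamma^{-1})$, and clipping is
inactive. The excluded events have total probability at most
$3N^{-B-3}$, and on them the error is $O(N)$. As $\Gamma\le N^B$,
\[
\|\theta-\hat\theta-\xi^*\|_{L^2}\le C\Gamma^{-1}+C(N\Gamma)^{-1/2}.
\]
Each $\mathrm{CRB}_{kk}$ is of order $1/\Gamma$, and the theorem
follows. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

Write $\kappa=\kappa_j$. For $a\in\R^j$, let $L_ta$ be the vector of
coefficients of $z,\dots,z^j$ in $\sum_ka_k(z-t)^k$. The map $L_t$ is
triangular with unit diagonal. Let
$\mathcal B=\{a:|a_k|\le2^{j+1}y^{-k}\text{ for all }k\}$.

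Suppose $\delta(P_\xi)\ge y$, and let $t_0$ be a point as in
\eqref{eq:delta}. For $|t-t_0|\le y$, the $k$th Taylor coefficient of
$P_\xi$ at $t$ is at most
$\sum_{l\ge k}\binom lky^{-l}y^{l-k}\le2^{j+1}y^{-k}$ in modulus. So
$\xi\in L_t\mathcal B$ for a set of $t\in[0,1]$ of measure at least $y$.
Substituting $\theta-\theta'=L_ta$ gives
\begin{equation}\label{eq:H}
|E|^2\Pr\{\delta\ge y\}\le\frac1y\int_{\mathcal B}H(a)\,da,\qquad
H(a)=\int_0^1\!\!\int1_E(\theta)\,1_E(\theta-L_ta)\,d\theta\,dt .
\end{equation}
The bounds $H\le|E|$ and $|\mathcal B|\le Cy^{-\kappa}$ prove
\eqref{eq:pairs-a}.

Now let $j\ge3$, $n=j-1$, and $\bm\gamma(t)=(t,\dots,t^n)$. Christ's
theorem \cite{Christ} states that convolution with this curve is of
restricted weak type $\bigl(\frac{n+1}2,\frac{n(n+1)}{2(n-1)}\bigr)$.
That is, for measurable $E_1,E_2\subset\R^n$,
\[
\int_0^1\!\!\int1_{E_1}(z)\,1_{E_2}(z-\bm\gamma(t))\,dz\,dt
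\le C|E_1|^{1-\frac{2(n-1)}{n(n+1)}}|E_2|^{\frac2{n+1}} .
\]
The two exponents add up to $1+\alpha$. The left side is unchanged when
$(E_1,E_2)$ is replaced by $(-E_2,-E_1)$. We take the geometric mean of
the two resulting bounds and change variables. For every invertible
matrix $\bm A$ and every vector $b$, this yields
\begin{equation}\label{eq:christ}
\int_0^1\!\!\int1_{E_1}(z)\,1_{E_2}(z-b-\bm A\bm\gamma(t))\,dz\,dt
\le C|\det\bm A|^{-\alpha}\bigl(|E_1||E_2|\bigr)^{(1+\alpha)/2}.
\end{equation}

The last coordinate of $L_ta$ is $a_j$. For $k<j$, its $k$th coordinate
is a polynomial in $t$ of degree $j-k$ with leading coefficient
$\pm\binom jka_j$. The first $n$ coordinates therefore trace a curve
$b+\bm A\bm\gamma(t)$ with $|\det\bm A|$ a constant multiple of
$|a_j|^{j-1}$. Let $E_\sigma\subset\R^n$ be the slice of $E$ at
$\theta_j=\sigma$, and put $f(\sigma)=|E_\sigma|^{(1+\alpha)/2}$. Since
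$(j-1)\alpha=2/j$, applying \eqref{eq:christ} to pairs of slices gives
\[
H(a)\le C|a_j|^{-2/j}\int f(\sigma)f(\sigma-a_j)\,d\sigma .
\]

For $j\ge3$ we have $1-\alpha-2/j\ge0$. On $\mathcal B$ it follows that
$|a_j|^{-2/j}\le Cy^{-(j-j\alpha-2)}|a_j|^{-(1-\alpha)}$. The
one-dimensional Hardy--Littlewood--Sobolev inequality
\cite[Thm.~4.3]{LiebLoss} gives
\[
\iint\frac{f(\sigma)f(\sigma-a_j)}{|a_j|^{1-\alpha}}\,d\sigma\,da_j
\le C\|f\|_{2/(1+\alpha)}^2=C|E|^{1+\alpha}.
\]
Integration over $a_1,\dots,a_{j-1}$ contributes $Cy^{-(\kappa-j)}$. The
total power of $1/y$ in \eqref{eq:H} is
\[
1+(\kappa-j)+(j-j\alpha-2)=\kappa-\frac{j+1}{j-1}=\kappa(1-\alpha).
\]
Dividing by $|E|^2$ proves \eqref{eq:pairs-b}. For $j=3$ the estimate is
closely related to Oberlin's convolution inequality for the light cone
\cite{Oberlin}. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\emph{Moments of the coherence length.} Let $E$ and $\delta$ be as in
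Lemma~\ref{lem:pairs}, with $|E|\le N^j$, and put
$y_0=|E|^{-1/c_j(r)}$. There is an exponent $p\ge r$ such that
\[
\Pr\{\delta\ge y\}\le C(y_0/y)^p\qquad(0<y\le1).
\]
If $j\ge3$ and $r\le\kappa_j-2$, this is \eqref{eq:pairs-b} with
$p=\kappa_j(1-\alpha)\ge\kappa_j-2\ge4$. In all other cases, including
$j=2$, we have $c_j(r)=\max\{r,\kappa_j+1\}$, and the bound follows from
\eqref{eq:pairs-a} with $p=c_j(r)$. Integrating the tail gives
$\E\delta^p\le Cy_0^p\log N$. Hence
\begin{equation}\label{eq:moment}
(\E\delta^i)^{1/i}\le C|E|^{-1/c_j(r)}\log N\qquad(1\le i\le r).
\end{equation}

\emph{Expansion of the statistic.} Regard $\sqrt2\,w$ as a standard
Gaussian vector $z\in\R^{2N}$, and $q$ as a polynomial in $z$. Put
$v_\theta=\sqrt2\,s_\theta$. By \eqref{eq:noalias} and
Lemma~\ref{lem:corr},
\begin{equation}\label{eq:gram}
|\langle v_\theta,v_{\theta'}\rangle|
\le C\Gamma\,\delta(P_{\theta-\theta'}).
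\end{equation}
Taylor's formula reads
$q(z+v_\theta)-q(z)=\sum_{i=1}^rf_{i,\theta}(z)/i!$, where
$f_{i,\theta}=\langle\nabla^iq,v_\theta^{\otimes i}\rangle$. If
$q=\sum_kq_k$ is the Hermite decomposition, then for $i\ge1$
\[
\E\|\nabla^iq\|^2=\sum_{k=i}^r\frac{k!}{(k-i)!}\,\E|q_k|^2\le r^i .
\]
If $\Delta_q(\theta)>\eta$, then $\|f_{i,\theta}\|_{L^2}>\eta/r$ for
some $i$.

\emph{Duality.} Fix $i$ and $\theta_{j+1},\dots,\theta_d$, and restrict
$\theta_1$ to $[0,N/2)$ or to $[N/2,N)$. Differences of $\theta_1$ then
need no reduction modulo $N$. Let $E$ be the set of
$(\theta_1,\dots,\theta_j)$ in this part of the prior for which
$\|f_{i,\theta}\|_{L^2}>\eta/r$, and assume $|E|>0$. Put
$\psi_\theta=\overline{f_{i,\theta}}/\|f_{i,\theta}\|_{L^2}$. Averaging
over $\theta\in E$ and applying the Cauchy--Schwarz inequality,
\begin{align*}
\frac\eta r
&\le\E\bigl\langle\nabla^iq(z),\
\avg_\theta\psi_\theta(z)\,v_\theta^{\otimes i}\bigr\rangle\\
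&\le r^{i/2}\Bigl(\avg_{\theta,\theta'}
\langle v_\theta,v_{\theta'}\rangle^i\,
\E[\psi_\theta\overline{\psi_{\theta'}}]\Bigr)^{1/2}
\le r^{i/2}\Bigl(\avg_{\theta,\theta'}
|\langle v_\theta,v_{\theta'}\rangle|^i\Bigr)^{1/2}.
\end{align*}
Raise this to the power $2/i$, and use $\eta\le1$, \eqref{eq:gram}, and
\eqref{eq:moment}. The result is
$\eta^2\le C\Gamma|E|^{-1/c_j(r)}\log N$, that is,
$|E|\le C(\Gamma\log N/\eta^2)^{c_j(r)}$. A whole slice of $\Theta$ has
measure $2^{j-1}M_j$. Summing over $i$ and the two ranges of $\theta_1$,
and integrating over $\theta_{j+1},\dots,\theta_d$, proves the lemma.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $p=(BK+2)\ln N$, $\lambda=e\,p^{r/2}$, and
$\eta=\tau\ln2/(2K\lambda)$. Fix $\theta$. Call a statistic $g(q)$
\emph{sensitive} if $\Delta_q(\theta)>\eta$, and call a test node
sensitive if its bank contains a sensitive statistic.

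\emph{Insensitive statistics barely move.} The difference
$D=q(w+s_\theta)-q(w)$ is a Gaussian polynomial of degree at most $r$.
Hypercontractivity \cite[Thm.~5.10]{Janson} gives
$\|D\|_{L^p}\le p^{r/2}\|D\|_{L^2}$. For an insensitive statistic,
Markov's inequality then gives
$\Pr\{|D|>\lambda\eta\}\le e^{-p}=N^{-BK-2}$. The whole tree holds at
most $2N^{BK}$ statistics. So on an event $\Omega_\theta$ of probability
at least $1-1/N$, adding the signal changes every insensitive statistic
in the tree by at most $\lambda\eta$.

\emph{Peak picking is stable.} This step is the argument for the
``report noisy max'' mechanism of differential privacy
\cite[\S3.3]{Dwork}. Fix the data and all added errors of a bank except
the $i$th. Index $i$ wins when its error exceeds a certain level. If
every statistic moves by at most $\lambda\eta$, that level moves by at
most $2\lambda\eta$. The probability of exceeding it then changes by a
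factor of at most $e^{2\lambda\eta/\tau}=2^{1/K}$.

Let $\pi_v(x)$ be the probability of visiting $v$ given the data $x$. It
is a product of at most $K$ winning probabilities. If no proper ancestor
of $v$ is sensitive, it follows that
\begin{equation}\label{eq:stable}
\pi_v(w+s_\theta)\le2\pi_v(w)\qquad(w\in\Omega_\theta).
\end{equation}

\emph{Counting.} Suppose $\theta\in\mathcal A$, and follow the path to a
visited leaf whose set contains $\theta$. Either that path has no
sensitive node, or it has a first one. Inequality \eqref{eq:stable}
applies to the leaf in the former case and to the first sensitive node
in the latter. Since $\E\pi_v(w)=\pi_v$,
\[
\Pr\{\theta\in\mathcal A\mid\theta\}\le\frac1N
+2\sum_{v\text{ leaf}}\pi_v1\{\theta\in\mathcal A_v\}
+2\sum_{v\text{ test}}\pi_v1\{v\text{ is sensitive}\}.
\]
The numbers $\pi_v$ do not depend on $\theta$. On averaging over
$\theta$, the first sum becomes $V$. By Lemma~\ref{lem:cover} and a
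union bound within each bank, the second becomes at most
$CT(\Gamma\log N/\eta^2)^{c_j(r)}/M_j$ for every $j$. Finally
$\log N/\eta^2\le C\Lambda$, which gives \eqref{eq:converse}. For
$r\le4$ we have $c_j(r)=c_j$, and the last assertion follows.
\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

Let $z=\sqrt2\,w$ and $v=v_\theta$, now viewed as complex vectors, and
let $\langle\cdot,\cdot\rangle$ be the real inner product. Let $p_i$ be
the probability that $i^\star=i$ under noise alone. Indices with $p_i=0$
can be ignored, since the laws with and without the signal are
equivalent.

\emph{One winner.} Condition on $i^\star=i$ under noise, and write
$z=e^{\mathrm i\psi}\tilde z$ with $\psi=\arg\ell_i(z)$. By circular
symmetry, $\psi$ is independent of $\tilde z$. The vector $\tilde z$
lies in the convex set
\[
\{y:\ \operatorname{Im}\ell_i(y)=0,\quad
|\ell_k(y)|\le\operatorname{Re}\ell_i(y)\text{ for all }k\},
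\]
where its density is proportional to
$\operatorname{Re}\ell_i(y)\,e^{-\|y\|^2/2}$. This is a standard
Gaussian density times a log-concave function, and so is each of its
exponential tilts. By the Brascamp--Lieb variance inequality \cite{BL},
every tilt has covariance at most the identity. With $m_i=\E\tilde z$,
it follows that
$\E e^{\langle a,\tilde z\rangle}\le e^{\langle a,m_i\rangle+\|a\|^2/2}$
for all $a$. Inserting the likelihood ratio gives
\begin{equation}\label{eq:bary}
\Pr\{i^\star=i\mid\theta\}
=p_i\,\E\bigl[e^{\langle v,z\rangle-\|v\|^2/2}\bigm|i^\star=i\bigr]
\le p_i\,e^{|m_i^{\mathsf H}v|}.
\end{equation}

Write $m_i=\|m_i\|a_i$ with $\|a_i\|=1$. Since
$\E e^{|a_i^{\mathsf H}z|^2/4}=2$, Jensen's inequality gives
$\|m_i\|\le\E[\,|a_i^{\mathsf H}z|\mid i^\star=i]\le2\sqrt{\ln(2/p_i)}$.

Call $\theta$ \emph{exceptional} if $|a_i^{\mathsf H}v_\theta|>\eta$ for
some $i$, where $\eta=c/\sqrt{\log N}$ with $c$ small. Suppose $\theta$
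is not exceptional. If $p_i\ge N^{-2B-4}$, the right side of
\eqref{eq:bary} is at most $2p_i$. Otherwise it is at most
$\sqrt{2p_i}$, and these terms add up to at most $1/N$. The
nonexceptional $\theta$ therefore contribute at most $2V+1/N$ to the
success probability.

\emph{The exceptional set.} For $j\ge3$, apply Lemma~\ref{lem:cover}
with $r=1$ to $q(x)=a_i^{\mathsf H}x$. Each $i$ then accounts for a
fraction of at most $C(\Gamma\log^2N)^{\kappa_j}/M_j$ of the prior.

For $j=2$, let $E\subset\R^2$ be the set where
$|a_i^{\mathsf H}v_\theta|>\eta$, within a half-slice as in
Appendix~\ref{app:cover}. Choose unimodular numbers $\sigma_\theta$ with
$\sigma_\theta a_i^{\mathsf H}v_\theta>0$. The first claim of
Lemma~\ref{lem:corr} gives
\[
\eta^2\le\|\avg_\theta\sigma_\theta v_\theta\|^2
\le\frac{2\Gamma}{|E|^2}\int_0^1\Bigl|\int_E\sigma_\theta\,
e(\theta_1t+\theta_2t^2)\,d\theta\Bigr|^2dt+\frac{C\Gamma}N .
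\]
By the Stein--Tomas theorem \cite[Ch.~IX]{Stein}, the Fourier transform
maps $L^{6/5}(\R^2)$ boundedly into $L^2$ of the parabola. The integral
is thus at most $C|E|^{5/3}$. As $|E|\le N^2$, we obtain
$\eta^2\le C\Gamma|E|^{-1/3}$, that is, $|E|\le C(\Gamma\log N)^3$.
Summing over the half-slices and the $T$ indices completes the proof.
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{PelegPorat} S. Peleg and B. Porat, ``The Cram\'er--Rao lower
bound for signals with constant amplitude and polynomial phase,''
\emph{IEEE Trans. Signal Process.}, vol.~39, 1991.
\bibitem{Rife} D. C. Rife and R. R. Boorstyn, ``Single-tone parameter
estimation from discrete-time observations,'' \emph{IEEE Trans. Inf.
Theory}, vol.~20, 1974.
\bibitem{Abatzoglou} T. J. Abatzoglou, ``Fast maximum likelihood joint
estimation of frequency and frequency rate,'' \emph{IEEE Trans. Aerosp.
Electron. Syst.}, vol.~22, 1986.
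\bibitem{Wei} M. Wei, J. Li, Y. Wang, H. Chen, L. Gao, and H. Liu,
``Deterministic DTFT interpolation for joint frequency and chirp-rate
estimation: Cell-uniform efficiency and threshold analysis,''
arXiv:2608.01756, 2026.
\bibitem{PelegFriedlander} S. Peleg and B. Friedlander, ``The discrete
polynomial-phase transform,'' \emph{IEEE Trans. Signal Process.},
vol.~43, 1995.
\bibitem{OShea} P. O'Shea, ``A fast algorithm for estimating the
parameters of a quadratic FM signal,'' \emph{IEEE Trans. Signal
Process.}, vol.~52, 2004.
\bibitem{Barbarossa} S. Barbarossa, ``Analysis of multicomponent LFM
signals by a combined Wigner--Hough transform,'' \emph{IEEE Trans.
Signal Process.}, vol.~43, 1995.
\bibitem{Wang} M. Wang, A. K. Chan, and C. K. Chui, ``Linear
frequency-modulated signal detection using Radon-ambiguity transform,''
\emph{IEEE Trans. Signal Process.}, vol.~46, 1998.
\bibitem{QML} I. Djurovi\'c and L. Stankovi\'c,
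``Quasi-maximum-likelihood estimator of polynomial phase signals,''
\emph{IET Signal Process.}, vol.~8, 2014.
\bibitem{Brady} P. R. Brady and T. Creighton, ``Searching for periodic
sources with LIGO. II. Hierarchical searches,'' \emph{Phys. Rev. D},
vol.~61, 082001, 2000.
\bibitem{Cutler} C. Cutler, I. Gholami, and B. Krishnan, ``Improved
stack-slide searches for gravitational-wave pulsars,'' \emph{Phys. Rev.
D}, vol.~72, 042004, 2005.
\bibitem{Prix} R. Prix and M. Shaltev, ``Search for continuous
gravitational waves: Optimal StackSlide method at fixed computing
cost,'' \emph{Phys. Rev. D}, vol.~85, 084010, 2012.
\bibitem{MBR} N. Meinshausen, P. Bickel, and J. Rice, ``Efficient blind
search: Optimal power of detection under computational cost
constraints,'' \emph{Ann. Appl. Stat.}, vol.~3, pp.~38--60, 2009.
\bibitem{KZ} P. Kumar and B. Zackay, ``Coherent signal detection with
pruning. I. Finding short-period binary pulsars in circular orbits,''
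arXiv:2607.07700, 2026.
\bibitem{Feldman} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and
Y. Xiao, ``Statistical algorithms and a lower bound for detecting
planted cliques,'' \emph{J. ACM}, vol.~64, 2017.
\bibitem{Brennan} M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and
T. Schramm, ``Statistical query algorithms and low-degree tests are
almost equivalent,'' arXiv:2009.06107, 2020.
\bibitem{Christ} M. Christ, ``Convolution, curvature, and combinatorics:
A case study,'' \emph{Int. Math. Res. Not.}, no.~19, pp.~1033--1048,
1998.
\bibitem{ACK} G. I. Arkhipov, V. N. Chubarikov, and A. A. Karatsuba,
\emph{Trigonometric Sums in Number Theory and Analysis}. De Gruyter,
2004.
\bibitem{Taylor} J. H. Taylor, ``A sensitive method for detecting
dispersed radio emission,'' \emph{Astron. Astrophys. Suppl.}, vol.~15,
1974.
\bibitem{Titchmarsh} E. C. Titchmarsh, \emph{The Theory of the Riemann
Zeta-Function}, 2nd ed. Oxford Univ. Press, 1986.
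\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton Univ.
Press, 1993.
\bibitem{LiebLoss} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed.
Amer. Math. Soc., 2001.
\bibitem{Oberlin} D. M. Oberlin, ``Convolution estimates for some
distributions with singularities on the light cone,'' \emph{Duke Math.
J.}, vol.~59, 1989.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge
Univ. Press, 1997.
\bibitem{Dwork} C. Dwork and A. Roth, ``The algorithmic foundations of
differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.},
vol.~9, 2014.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\end{thebibliography}

\end{document}
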